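# Exact L¹ Rates of Maximum Entropy Deconvolution for Elliptic Blurs, and a Comparison with Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact order of the worst-case $L^1$ error of optimally tuned maximum entropy restoration, with or without previous smoothing of the data. The model is periodic deconvolution in Gaussian white noise in dimension $d\ge2$, with known total flux and an elliptic blur of order $a>d/2$. The images have smoothness $0<s\le2$ and consist of a bounded number of objects of bounded size, in a field whose volume is at most polynomial in the inverse noise level. Black regions are allowed, as are edges when $s\le1$, and there is no source condition.

With an elliptic smoothing kernel of order $\alpha\ge0$, the method converges as if the smoothness were $s_*$, where $1/s_*=1/s+1/(2a+2\alpha)$. On a fixed field it is therefore slower than a linear filter by a power of the noise level, even if the regularization parameter is chosen with knowledge of the true image. Smoothing strictly improves the exponent. We also find the exact field size at which maximum entropy overtakes all linear filters.

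**Key words:** Image restoration, maximum entropy method, non-linear deconvolution, minimax rate, nearly black object.

## 1 Motivation

Maximum entropy has been used to deblur images since the work of Frieden [12] and of Gull and Daniell [13]. It produces nonnegative restorations and quiet backgrounds, at a much higher computational cost than a linear filter. It is natural to ask when it is also more accurate.

Let $d\ge2$, and let the field of view be the torus $\Omega=\mathbb R^d/R\mathbb Z^d$, of volume $V=R^d\ge1$. The true image $\bar u\ge0$ satisfies $\int_\Omega\bar u=1$, and we observe

$$v=q*\bar u+\delta\zeta, \tag{1.1}$$

where $\zeta$ is Gaussian white noise. This is the usual idealization of finely sampled data, with $\delta^2$ equal to the noise variance per pixel times the pixel volume.

Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We call a real kernel $q$ on $\mathbb R^d$ *elliptic of order $a$* if its Fourier transform is smooth and

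$$|\hat q(\xi)|\ge c\langle\xi\rangle^{-a},\qquad |\partial^\gamma\hat q(\xi)|\le C_\gamma\langle\xi\rangle^{-a-|\gamma|}\quad\text{for all }\gamma. \tag{1.2}$$

For instance, $e^{-|x|}$ has order $d+1$, and the Dirac mass has order $0$. Throughout, the blur $q$ is known and elliptic of order $a>d/2$.

Noll [15] proposed to smooth the data before maximizing the entropy. Fix a kernel $k$, elliptic of order $\alpha\ge0$, and for a bandwidth $h\ge0$ define $k_h$ by $\hat k_h(\xi)=\hat k(h\xi)$. We study the penalty form of the program $(P_2)$ of [15, §1]:

$$(P)\qquad\begin{array}{ll}\text{minimize}&\displaystyle\int_\Omega u\log u\,dx+\frac1{2\lambda}\|k_h*(q*u-v)\|_2^2\\[2mm] \text{subject to}&u\ge0,\quad\displaystyle\int_\Omega u\,dx=1.\end{array}$$

As usual with white noise, the square is expanded and the term not containing $u$ is dropped. We denote the solution by $u_{\lambda,h}$. The Dirac kernel gives the classical method. For sampled data, varying $\lambda$ amounts to varying a tolerance on the residual [15, §6].

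Noll proves consistency for strictly positive images whose logarithm is smooth and lies in the range of the adjoint blur. For deterministic noise, convergence is proved in [1], and rates are proved under source conditions of this kind in [9, 10]; see the survey [5]. Sprung and Hohage [16] obtain optimal rates under Besov smoothness for images bounded away from zero. These rate results exclude a black background of unknown shape. They reach the $L^1$ norm through Pinsker's inequality, which takes the square root of a Kullback–Leibler bound.

Yet dark images are where the method differs most from a linear filter. Its resolution is known to depend on brightness [14], and simulations show a bias in faint sources [6]. In discrete models, Donoho, Johnstone, Hoch and Stern [7] traced its advantages to the object being nearly black. We know of no determination of its rate, for blurred extended images with zeros, that would allow a comparison with linear filters.

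For $0<s\le2$, let $\mathcal U_s$ be the class of probability densities on $\Omega$ which vanish outside a union of at most $M$ unit cubes, in arbitrary positions, and satisfy

$$\|u(\cdot+y)-2u+u(\cdot-y)\|_1\le M|y|^s,\qquad \big\|\sqrt{u(\cdot+y)}-\sqrt u\big\|_2^2\le M|y|^s \tag{1.3}$$

for all $y\in\mathbb R^d$. Here $M$ is a sufficiently large fixed constant.

For $s\le1$, both conditions follow from $\|u(\cdot+y)-u\|_1\le M|y|^s/2$. In particular $s=1$ covers images of bounded variation. For $1<s\le2$, they follow from a bound on the Hölder norm of order $s$, meaning $C^{1,1}$ when $s=2$. Indeed, $0\le u(x)+\nabla u(x)\cdot y+C|y|^s$ for all $y$ gives Glaeser's inequality $|\nabla u|\le C'u^{1-1/s}$. Thus $u^{1/s}$ is Lipschitz and $\sqrt u$ is Hölder of order $s/2$.

Put

$$\beta=a+\alpha,\qquad\tau=a+\frac d2,\qquad\frac1{s_*}=\frac1s+\frac1{2\beta},\qquad\theta=\frac{s_*}{s_*+\tau}. \tag{1.4}$$

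Our main result (Theorems 5.1 and 6.2) is that for every fixed $K$, uniformly in $1\le V\le\delta^{-K}$ as $\delta\to0$,

$$\mathcal R_{\rm ME}:=\inf_{\lambda>0,\;h\ge0}\ \sup_{\bar u\in\mathcal U_s}\mathbb E\|u_{\lambda,h}-\bar u\|_1\ \asymp\ \delta^{\theta}. \tag{1.5}$$

The lower bound remains true if $\lambda$ may depend on both the data and the true image. By classical arguments (Proposition 7.1), the best linear filter has worst-case risk

$$\mathcal R_{\rm lin}\asymp\min\{1,V\delta\}^{s/(s+\tau)}. \tag{1.6}$$

So maximum entropy loses smoothness, while linear filters lose accuracy as the empty field grows. The two rates cross at $V=\delta^{-\tau\theta/(2\beta)}$. Formula (1.5) also justifies Noll's proposal in a strong form: smoothing raises the exponent beyond what any choice of $\lambda$ achieves without it.

The upper bound rests on an exact identity between the solution of $(P)$ and a family of linear restorations (Proposition 2.2). It leads to an $L^1$ estimate which is *linear* in the Kullback–Leibler divergence (Proposition 3.3).

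## 2 Duality

Functions on $\Omega$ are regarded as periodic functions on $\mathbb R^d$. Constants implied by $\lesssim$ and $\asymp$ may depend on $d,q,k,s,M,K$, but not on $\delta,V,\lambda,h$ or $\bar u$.

Let $\Lambda=(2\pi/R)\mathbb Z^d$ and $\hat f(\xi)=\int_\Omega fe^{-i\xi\cdot x}dx$ for $\xi\in\Lambda$. We use the same letter for a Fourier multiplier and the operator it defines. If $m$ is a square summable multiplier with real kernel, then $m\zeta$ is a stationary Gaussian field. We shall often use

$$\operatorname{Var}\,(m\zeta)(x)=V^{-1}\sum_{\xi\in\Lambda}|m(\xi)|^2,\qquad V^{-1}\#\{\xi\in\Lambda:|\xi|\le t\}\lesssim t^d\quad(t\ge1). \tag{2.1}$$

Define

$$H(\xi)=\lambda^{-1}|\hat k(h\xi)\hat q(\xi)|^2,\qquad W=\delta\,(H/\hat q)\zeta,\qquad \|w\|_H^2=V^{-1}\sum_{\xi\in\Lambda}\frac{|\hat w(\xi)|^2}{H(\xi)}. \tag{2.2}$$

Since $a>d/2$, the multiplier $H$ is summable and $W$ is almost surely continuous. With $\mathcal I(u)=\int u\log u$, the objective of $(P)$ equals, up to a constant,

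$$\mathcal I(u)+\tfrac12\langle u-\bar u,H(u-\bar u)\rangle-\langle W,u\rangle .$$

Write $\operatorname{kl}(x,y)=x\log(x/y)-x+y\ge0$. For each fixed $L\ge2$,

$$\operatorname{kl}(x,y)\asymp(\sqrt x-\sqrt y)^2+x\log_+\frac x{Ly}. \tag{2.3}$$

Indeed, the quotient of the two sides is a function of $x/y$ which extends to a positive continuous function on $[0,\infty]$. Using (2.3) with $L=32$ and with $L=2$ gives

$$\operatorname{kl}(x',y')\lesssim\operatorname{kl}(x,y)+(\sqrt x-\sqrt{x'})^2+(\sqrt y-\sqrt{y'})^2\qquad\text{if }x'\le4x,\ y'\ge y/4. \tag{2.4}$$

The first lemma is the standard entropy duality of [3, 15], in the form we need.

**Lemma 2.1** *Program $(P)$ has a unique solution $u=e^p$. The function $p$ is continuous, and for some $\mu\in\mathbb R$,*

$$p=\mu+H(\bar u-u)+W. \tag{2.5}$$

*If $\mathcal I(\bar u)<\infty$, then $(p,\mu)$ minimizes*

$$\mathcal J(p',\mu')=\int_\Omega\operatorname{kl}(\bar u,e^{p'})+\tfrac12\|p'-W-\mu'\|_H^2$$

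*over continuous $p'$ and real $\mu'$.*

**Proof.** The data term is convex and continuous on $L^1$. The entropy is strictly convex and has weakly compact level sets [3]. This gives existence and uniqueness.

Put $f=H(\bar u-u)+W$. Compare $u$ with $(1-t)u+tu'$, use the convexity of $\mathcal I$, and let $t\downarrow0$. It follows that $u$ minimizes $\mathcal I(u')-\langle f,u'\rangle$ over all densities $u'$. Hence $u=e^f/\int e^f$, which is (2.5).

Let $z=p-W-\mu=H(\bar u-u)$ and $z'=p'-W-\mu'$, with $\|z'\|_H<\infty$. Convexity of both terms of $\mathcal J$ gives

$$\mathcal J(p',\mu')-\mathcal J(p,\mu)\ge\langle u-\bar u,p'-p\rangle+\langle\bar u-u,z'-z\rangle.$$

The right side vanishes because $\int(u-\bar u)=0$. □

For a constant $b>0$, define

$$T_b=\frac{bH}{1+bH},\qquad Z_b=b(1-T_b)W=\delta\,(T_b/\hat q)\zeta .$$

Then $T_b\bar u+Z_b$ is the linear restoration obtained by dropping the constraints in $(P)$ and replacing the entropy by $\|u\|_2^2/(2b)$. Linearization is a familiar way of approximating the local resolution of a penalized method; see [11]. For the entropy, the remainder can be written down exactly.

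**Proposition 2.2** *For every $b>0$, the solution of $(P)$ satisfies*

$$u=T_b\bar u+Z_b+(1-T_b)\operatorname{kl}(b,u)+\frac{b\,(1+\mu-\log b)}{1+bH(0)}. \tag{2.6}$$

**Proof.** By definition, $u=\operatorname{kl}(b,u)+b(1+\mu-\log b)+b(p-\mu)$. Insert (2.5), move $bHu$ to the left, and apply $(1+bH)^{-1}=1-T_b$. □

## 3 Deterministic Estimates

We shall use (2.6) with a different $b$ in each small cube, namely the local brightness of $\bar u$. The difficulty is that $\operatorname{kl}(b,u)$ contains $-b\log u$, which can be very large where $\bar u$ vanishes.

In this section and the next, $\bar u\in\mathcal U_s$, the number $r>0$ is small, and

$$\eta=r^s,\qquad h=r,\qquad\lambda=\eta r^{2a}. \tag{3.1}$$

For $\rho>0$ put $B(\rho)=\eta\max\{(r/\rho)^{2a},(r/\rho)^{2\beta}\}$. One may think of $B(\rho)$ as the brightness needed to resolve detail of size $\rho$. By (1.2),

$$\frac1{H(\xi)}\asymp B\big(1/\langle\xi\rangle\big),\qquad\text{and}\qquad\Big(\frac{\rho'}\rho\Big)^{2a}\le\frac{B(\rho)}{B(\rho')}\le\Big(\frac{\rho'}\rho\Big)^{2\beta}\quad(\rho\le\rho'). \tag{3.2}$$

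For $b\ge\eta$ let $\ell_b=r(\eta/b)^{1/(2\beta)}$, so that $\ell_b\le r$ and $B(\ell_b)=b$. Put $\rho_j=2^jr$ for $j\in\mathbb Z$.

Let $S_t$ be the $t$-neighbourhood of the unit cubes carrying $\bar u$. Then $|S_3|\lesssim1$. For a cube $Q$, let $b_Q$ be the mean of $\bar u$ on $Q$, and let $iQ$ be the concentric cube with $i$ times the side. For every grid partition of $\Omega$ into cubes of small side $\rho$,

$$\sum_Q\int_{5Q}\big(\sqrt{\bar u}-\sqrt{b_Q}\big)^2\lesssim\rho^s. \tag{3.3}$$

To see this, use Jensen's inequality to bound the integrand at $x$ by the mean of $(\sqrt{\bar u(x)}-\sqrt{\bar u(x')})^2$ over $x'\in Q$, and then apply (1.3).

From now on we fix a grid partition with side in $[r,2r]$. A cube is called *bright* if $b_Q\ge\eta$. All cubes with $b_Q>0$ lie in $S_1$.

**Lemma 3.1** *For $b\ge\eta$, the operator $T_b$ is convolution with an even function $t_b$ on $\mathbb R^d$ satisfying*

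$$|t_b(y)|\lesssim\min\Big\{\ell_b^{-d},\ \frac{B(|y|)}{b\,|y|^d}\Big\}.$$

*In particular, $|t_b(y)|\lesssim|y|^{-d}\min\{1,(r/|y|)^{2a}\}$ uniformly in $b\ge\eta$.*

**Proof.** By (3.2),

$$0\le T_b(\xi)\lesssim\min\{1,(\ell_b|\xi|)^{-2\beta}\}. \tag{3.4}$$

Integration gives the first bound, since $2\beta>d$.

Away from the origin, $-t_b$ is the inverse Fourier transform of $(1+bH)^{-1}$. As $h\le1$, we have $|\partial^\gamma H|\lesssim H\langle\xi\rangle^{-|\gamma|}$, and therefore

$$|\partial^\gamma(1+bH)^{-1}|\lesssim b^{-1}B(1/\langle\xi\rangle)\,\langle\xi\rangle^{-|\gamma|}.$$

Split this symbol smoothly into pieces supported where $\langle\xi\rangle\asymp1/\rho$, for $\rho=1,\frac12,\frac14,\dots$ Integration by parts bounds the kernel of each piece by a multiple of $b^{-1}B(\rho)\rho^{-d}\min\{1,(\rho/|y|)^N\}$. Take $N>2\beta+d$ and sum, using (3.2). This gives the second bound. The last assertion follows from the first bound when $|y|\le\ell_b$, and from the second otherwise. □

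Let $\operatorname{av}_\rho$ denote the mean over the ball $D(x,\rho)\subset\mathbb R^d$. For a given function $w$, let

$$\sigma_n(x,\rho)=\min_{\deg P\le n}\big(\operatorname{av}_\rho|w-P|^2\big)^{1/2},$$

where $P$ runs over polynomials. The next lemma is an elementary variant of an estimate of Dorronsoro [8].

**Lemma 3.2** *With $n=\lfloor\beta\rfloor$ and $n'=\lfloor a\rfloor$,*

$$\sum_{j\le0}B(\rho_j)\|\sigma_n(\cdot,\rho_j)\|_2^2\lesssim\|w\|_H^2,\qquad \eta\,\|\sigma_{n'}(\cdot,\rho_j)\|_2^2\lesssim4^{ja}\|w\|_H^2\quad(j\ge0).$$

**Proof.** Split $w$ at the frequency $|\xi|=1/\rho$. Approximate the low frequency part by the Bramble–Hilbert lemma, and the high frequency part by zero. Integration in $x$ gives, for any degree $i$,

$$\|\sigma_i(\cdot,\rho)\|_2^2\lesssim V^{-1}\sum_\xi|\hat w(\xi)|^2\min\{1,\rho|\xi|\}^{2i+2}.$$

Since $n+1>\beta$, (3.2) shows that for $\xi\ne0$,

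$$\sum_jB(\rho_j)\min\{1,\rho_j|\xi|\}^{2n+2}\lesssim B(1/|\xi|)\lesssim1/H(\xi).$$

For the second assertion, use $\eta\min\{1,\rho_j|\xi|\}^{2n'+2}\le4^{ja}\lambda|\xi|^{2a}\lesssim4^{ja}/H(\xi)$. □

**Proposition 3.3** *Let $u=e^p$ solve $(P)$ with the parameters (3.1). Suppose that $p=\mu+w+g$, where $|g|\le1$ on $S_2$ and $|g|\le2r^{-a}$ on $\Omega$. Put*

$$\mathcal E=\eta+\int_\Omega\operatorname{kl}(\bar u,u)+\|w\|_H^2 .$$

*Then*

$$\|u-\bar u\|_1\lesssim\mathcal E+\sum_{Q\ \mathrm{bright}}\int_Q|Z_{b_Q}|.$$

**Proof.** Both functions have integral one, so $\|u-\bar u\|_1=2\int(\bar u-u)_+$. We may therefore discard any set on which $\bar u$ has mass $O(\mathcal E)$. The cubes that are not bright carry mass at most $\eta|S_1|$.

*Step 1: Good points.* For a bright cube $Q$, write $b=b_Q$ and $\phi=p-\log b$. On $3Q$ define

$$f_Q=\operatorname{kl}(\bar u,u)+(\sqrt{\bar u}-\sqrt b)^2,\qquad F=\{x\in3Q:\bar u(x)<b/4\}.$$

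By (3.3), $\sum_Q\int_{3Q}f_Q\lesssim\mathcal E$. From $\operatorname{kl}(b,u)=b(e^\phi-1-\phi)$ we get, everywhere,

$$\operatorname{kl}(b,u)\le u+b|\phi|,\qquad|\phi|\le1+\operatorname{kl}(b,u)/b. \tag{3.5}$$

Together with (2.3) and (2.4), this gives

$$\operatorname{kl}(b,u)\lesssim f_Q\ \text{ and }\ |\phi|\lesssim1+f_Q/b\quad\text{on }3Q\setminus F,\qquad b+u\lesssim f_Q\quad\text{on }F. \tag{3.6}$$

Call $x\in Q$ *good* if $b/4\le\bar u(x)\le4b$ and $F$ occupies at most half of each ball $D(x,\rho)$ with $\rho\le r$. By the Hardy–Littlewood maximal inequality, the other points of $Q$ have measure

$$\lesssim|F|+|Q\cap\{\bar u>4b\}|\lesssim b^{-1}\int_{3Q}f_Q.$$

Since $\bar u\le2b+2f_Q$, they carry mass $\lesssim\int_{3Q}f_Q$. It remains to treat the set $G$ of all good points in bright cubes. Note that $|G|\lesssim1$.

*Step 2: The identity.* At $x\in G\cap Q$ apply (2.6) with $b=b_Q$. Since $\operatorname{kl}\ge0$ and $H(0)\asymp1/\lambda$,

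$$(\bar u-u)_+(x)\le|Z_b(x)|+|T_b\bar u-\bar u|(x)+C\lambda(1+|\mu-\log b|)+\int_{\mathbb R^d}|t_b(y)|\operatorname{kl}(b,u(x+y))\,dy. \tag{3.7}$$

We show that each of the last three terms has integral $O(\mathcal E)$ over $G$.

As $t_b$ is even,

$$(T_b\bar u-\bar u)(x)=\frac12\int t_b(y)\big[\bar u(x+y)-2\bar u(x)+\bar u(x-y)\big]dy-\frac{\bar u(x)}{1+bH(0)}.$$

The last fraction is $O(\lambda)$ on $G$. By Lemma 3.1, (1.3) and $s<2a$, the second term of (3.7) contributes

$$\lesssim\lambda+\int|y|^{s-d}\min\{1,(r/|y|)^{2a}\}\,dy\lesssim\eta.$$

On $G\cap Q$, (3.6) gives $|\mu-\log b|=|\phi-w-g|\lesssim1+f_Q/\eta+|w|$. Since $\lambda\le\eta$ and $\lambda\|w\|_2^2\lesssim\|w\|_H^2$, the third term contributes $O(\mathcal E)$. We split the fourth term at $|y|=r$.

*Step 3: The range $|y|\le r$.* Let $x\in G\cap Q$, $\rho\le r$ and $D=D(x,\rho)\subset3Q$. For $i\in\{n,n'\}$, put $\sigma=\sigma_i(x,\rho)$. On $D$ we can write $\phi=P+w_1+g$, with $\deg P\le i$ and $\operatorname{av}_\rho w_1^2=\sigma^2$.

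The set $D\setminus F$ fills at least half of $D$. The Remez inequality [4] therefore gives $\sup_D|P|\lesssim|D|^{-1}\int_{D\setminus F}|P|$. By (3.6),

$$\sup_D|P|\lesssim1+\sigma+b^{-1}\operatorname{av}_\rho f_Q. \tag{3.8}$$

Let $\epsilon=|D\cap F|/|D|$. Then $\epsilon\le1$, and $\epsilon\lesssim b^{-1}\operatorname{av}_\rho f_Q$ by (3.6). Consequently

$$\operatorname{av}_\rho(|\phi|1_F)\le\epsilon\big(1+\sup_D|P|\big)+\epsilon^{1/2}\sigma\lesssim\sigma^2+b^{-1}\operatorname{av}_\rho f_Q.$$

Taking $i=n$ and using (3.5) and (3.6), we obtain

$$\operatorname{av}_\rho\operatorname{kl}(b,u)\lesssim\operatorname{av}_\rho f_Q+b\,\sigma_n(x,\rho)^2.$$

Lemma 3.1 and a decomposition into dyadic shells now give

$$\int_{|y|\le r}|t_b(y)|\operatorname{kl}(b,u(x+y))\,dy\lesssim\sum_{\ell_b\le\rho_j\le r}\Big[\frac{B(\rho_j)}b\operatorname{av}_{\rho_j}f_Q+B(\rho_j)\,\sigma_n(x,\rho_j)^2\Big].$$

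The weights $B(\rho_j)/b$ have a bounded sum by (3.2). Integrate over $G\cap Q$ and sum over $Q$. By Lemma 3.2, the total is $O(\mathcal E)$.

*Step 4: The range $|y|>r$.* Here $|t_b(y)|\lesssim(\eta/b)\,r^{2a}|y|^{-d-2a}$, and we use $\operatorname{kl}(b,u)\le u+b|\phi|$. For good $x$,

$$u(x+y)\lesssim\operatorname{kl}(\bar u,u)(x+y)+\big(\sqrt{\bar u(x+y)}-\sqrt{\bar u(x)}\big)^2+b.$$

After integration over $G$, the term $u$ thus contributes

$$\lesssim\int_{|y|>r}r^{2a}|y|^{-d-2a}\,(\mathcal E+|y|^s+\eta)\,dy\lesssim\mathcal E.$$

The term $b|\phi|$ contributes at $x$ at most a multiple of $\eta\sum_{j\ge1}4^{-ja}\operatorname{av}_{\rho_j}|\phi|$. Let $P_j$ be the best $L^2$ approximation of degree at most $n'$ to $\phi-g$ on $D(x,\rho_j)$, and put $\sigma^{(j)}=\sigma_{n'}(x,\rho_j)$. By equivalence of norms on polynomials, $|P_i-P_{i-1}|\lesssim\sigma^{(i)}+\sigma^{(i-1)}$ on $D(x,\rho_i)$.

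Since $n'\le a$, the supremum of such a polynomial grows by a factor $O(2^{(j-i)a})$ in passing from $D(x,\rho_i)$ to $D(x,\rho_j)$. The hypothesis on $g$ gives $|g|\lesssim2^{ja}$ on $D(x,\rho_j)$. Using (3.8) for $P_0$, we conclude that

$$\operatorname{av}_{\rho_j}|\phi|\lesssim2^{ja}\Big(1+b^{-1}\operatorname{av}_rf_Q+\sum_{i=0}^j2^{-ia}\sigma^{(i)}\Big).$$

By Lemma 3.2 and the Cauchy–Schwarz inequality, $\eta\int_G2^{-ia}\sigma^{(i)}\lesssim\sqrt\eta\,\|w\|_H\le\mathcal E$. The total contribution is therefore $\lesssim\sum_j(j+1)2^{-ja}\mathcal E\lesssim\mathcal E$. □

## 4 Approximation Theorem

To bound $\mathcal E$ by duality, we need a smooth substitute for $\log\bar u$. Its construction takes the place of a source condition.

**Theorem 4.1** *Every $\bar u\in\mathcal U_s$ has finite entropy. With the parameters (3.1) and $r$ small, there is a smooth function $p_1$, equal to $\log\eta$ outside $S_1$, such that*

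$$\int_{S_2}\operatorname{kl}(\bar u,e^{p_1})+\|p_1-\log\eta\|_H^2\lesssim\eta .$$

**Proof.** Bisect the grid $j$ times, and let $\bar u_j$ be the function obtained by averaging $\bar u$ over the resulting cubes. For $i<j$ we have $\int\operatorname{kl}(\bar u_j,\bar u_i)=\mathcal I(\bar u_j)-\mathcal I(\bar u_i)$. Since $\bar u_{j+1}\le2^d\bar u_j$, (2.3) and (3.3) give

$$\int\operatorname{kl}(\bar u_{j+1},\bar u_j)\lesssim\big\|\sqrt{\bar u_{j+1}}-\sqrt{\bar u_j}\big\|_2^2\lesssim2^{-js}\eta.$$

Summation and Fatou's lemma yield

$$\sum_Q\int_Q\operatorname{kl}(\bar u,b_Q)\lesssim\eta. \tag{4.1}$$

In particular $\mathcal I(\bar u)<\infty$.

For $i=1,3,5$, let $b_Q^{(i)}$ be the maximum of $\eta$ and of the $b_{Q'}$ with $Q'\subset iQ$. Put $\omega_Q=\big((b_Q^{(5)})^{1/2}-(b_Q^{(1)})^{1/2}\big)^2$. Jensen's inequality gives $|Q|\,\omega_Q\le\int_{5Q}(\sqrt{\bar u}-\sqrt{b_Q})^2$. Hence $\sum_Q|Q|\,\omega_Q\lesssim\eta$.

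Choose a smooth partition of unity $\varphi_Q\ge0$, with $\varphi_Q$ supported in the interior of $3Q$ and $|\partial^\gamma\varphi_Q|\lesssim r^{-|\gamma|}$. Define

$$p_1=\sum_Q\varphi_Q\log b_Q^{(3)}.$$

On $Q$, this is a convex combination of numbers lying between $\log b_Q^{(1)}$ and $\log b_Q^{(5)}$. It follows that $p_1=\log\eta$ outside $S_1$. It also follows from (2.4) that on $Q$,

$$\operatorname{kl}(\bar u,e^{p_1})\lesssim\operatorname{kl}(\bar u,b_Q)+\omega_Q+\eta.$$

With (4.1), this bounds the integral in the statement.

For $|\gamma|\ge1$ we have $\sum_Q\partial^\gamma\varphi_Q=0$. Therefore, on $Q$,

$$r^{|\gamma|}|\partial^\gamma p_1|\lesssim\log\big(b_Q^{(5)}/b_Q^{(1)}\big)\le2\sqrt{\omega_Q/\eta}.$$

Thus $r^{2|\gamma|}\|\partial^\gamma p_1\|_2^2\lesssim1$. Also $\|p_1-\log\eta\|_2\lesssim\log(1/r)$, because $b_Q\le r^{-d}$. Finally, since $a>1$,

$$1/H(\xi)\lesssim\lambda+\eta(r|\xi|)^2+\eta(r|\xi|)^{2\lceil\beta\rceil}.$$

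Hence $\|p_1-\log\eta\|_H^2\lesssim\lambda\log^2(1/r)+\eta\lesssim\eta$. □

## 5 Stochastic Convergence

**Theorem 5.1** *Let $d\ge2$, and let $q$ and $k$ be elliptic of orders $a>d/2$ and $\alpha\ge0$. Let $0<s\le2$ and $K>0$, and define $\theta$ by (1.4). Choose*

$$h=\delta^{\theta/s},\qquad\lambda=\delta^{\theta(1+2a/s)}.$$

*Then, for all sufficiently small $\delta$ and all $1\le V\le\delta^{-K}$,*

$$\sup_{\bar u\in\mathcal U_s}\mathbb E\|u_{\lambda,h}-\bar u\|_1\lesssim\delta^\theta .$$

**Proof.** These are the parameters (3.1) with $\eta=\delta^\theta$. Put $\ell=\ell_1=r\eta^{1/(2\beta)}$. The definition of $\theta$ says exactly that

$$\delta=\eta\,\ell^\tau. \tag{5.1}$$

*Step 1: The noise.* Write $W=W_0+W_1$, where $W_0$ contains the frequencies $|\xi|\le1/\ell$. By (2.1), the standard deviation of $W_0(x)$ is $\lesssim\delta/\lambda\le r^{d/2-a}$. The part of $W_1$ with $2^{j-1}<\ell|\xi|\le2^j$ has standard deviation

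$$\lesssim\delta\,2^{-2\beta j}(2^j/\ell)^\tau=\eta\,2^{-j(2\beta-\tau)},$$

and $2\beta>\tau$.

By Bernstein's inequality, the supremum of a trigonometric polynomial with frequencies $|\xi|\le t$ is at most twice its maximum modulus on a suitable grid of $O(Vt^d)$ points. Apply the Gaussian tail bound on these grids, counting $W_0$ as part $j=0$. With probability at least $1-\delta$, every part has supremum at most $C(j+\log(1/\delta))^{1/2}$ times its standard deviation. For small $\delta$, we then have

$$\|W_0\|_\infty\le r^{-a},\qquad\|W_1\|_\infty\le\sqrt\eta. \tag{5.2}$$

The $L^1$ error never exceeds $2$. So the event where (5.2) fails contributes at most $2\delta\le2\eta$ to the risk.

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $S_2$ and to $0$ outside $S_3$, whose derivatives of each order are $O(1)$. We have $1/H(\xi+\omega)\lesssim\langle\omega\rangle^{2\beta}/H(\xi)$, and hence $\|\chi e^{i\xi\cdot x}\|_H^2\lesssim1/H(\xi)$. In particular $\|\chi\|_H^2\lesssim\lambda$. Moreover,

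$$\mathbb E\|\chi W_0\|_H^2\lesssim\frac{\delta^2}V\sum_{|\xi|\le1/\ell}\frac{H(\xi)}{|\hat q(\xi)|^2}\lesssim\frac{\delta^2}{\lambda\ell^d}=\eta\Big(\frac\ell r\Big)^{2a}\le\eta. \tag{5.3}$$

*Step 2: A dual test function.* Assume (5.2), and put

$$p'=p_1+W_1+(1-\chi)(W_0-2r^{-a}),\qquad\mu'=\log\eta-2r^{-a}.$$

Then $p'-W-\mu'=(p_1-\log\eta)-\chi W_0+2r^{-a}\chi$. By Theorem 4.1 and $\lambda r^{-2a}=\eta$, the square of its $H$-norm is $\lesssim\eta+\|\chi W_0\|_H^2$.

On $S_2$ we have $p'=p_1+W_1$, and (2.4) gives

$$\operatorname{kl}(\bar u,e^{p'})\lesssim\operatorname{kl}(\bar u,e^{p_1})+\eta e^{p_1}.$$

Since $e^{p_1}\lesssim\bar u+\operatorname{kl}(\bar u,e^{p_1})$, the integral over $S_2$ is $O(\eta)$. Outside $S_2$ we have $\bar u=0$, so

$$\operatorname{kl}(\bar u,e^{p'})=e^{p'}\lesssim\eta\exp\{-(1-\chi)r^{-a}\}.$$

The integral of this is $\lesssim\eta\,(1+V\exp\{-r^{-a}\})\lesssim\eta$. Lemma 2.1 now gives

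$$\mathcal J(p,\mu)\le\mathcal J(p',\mu')\lesssim\eta+\|\chi W_0\|_H^2. \tag{5.4}$$

*Step 3: Conclusion.* On the event (5.2), Proposition 3.3 applies with

$$w=(p-W-\mu)+\chi W_0,\qquad g=W_1+(1-\chi)W_0 .$$

By (5.4), $\mathcal E\lesssim\eta+\|\chi W_0\|_H^2$. By (5.3), this bound has expectation $O(\eta)$.

Finally, (2.1), (3.4) and $2\beta>\tau$ give, for $b\ge\eta$,

$$\mathbb E|Z_b(x)|\lesssim\delta\,\ell_b^{-\tau}=\eta\,b^{\tau/(2\beta)}\le\eta(1+b).$$

The numbers $b_Q$ are not random, and $\sum_{Q\text{ bright}}|Q|(1+b_Q)\lesssim1$. The remaining term in Proposition 3.3 therefore also has expectation $O(\eta)$. □

**Remark.** Applying Pinsker's inequality to (5.4) would give only $\sqrt\eta$. Proposition 3.3 is what removes the square root.

## 6 Sharpness of the Rate

The lower bound comes from an image containing a bright plateau and a faint ripple. If $\lambda$ is small enough to restore the ripple, it admits too much noise on the plateau. In this section $\lambda>0$, $h\ge0$ and $V\ge1$ are arbitrary.

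**Proposition 6.1** *For every $L\ge1$ there is $c>0$ with the following property. Let $0<\eta,\kappa_0\le1$ and $0<r\le c\kappa_0$. Put $\ell=r\eta^{1/(2\beta)}$, and assume $L^{-1}\delta\le\eta\ell^\tau\le L\delta$. Let $C_1,C_2$ be axis-parallel cubes of side $\kappa_0$ in $[0,1]^d$. Suppose the density $\bar u$ equals a constant $\ge1/L$ on $C_1$, and equals $\eta(2+\cos(x_1/r))$ on $C_2$. Then, for every $h\ge0$,*

$$\mathbb P\Big\{\inf_{\lambda>0}\|u_{\lambda,h}-\bar u\|_1\ge c\,\kappa_0^d\,\eta\Big\}\ge\frac12 .$$

**Proof.** Constants in this proof may depend on $L$. Put $H_*(t)=\lambda^{-1}\langle t\rangle^{-2a}\langle ht\rangle^{-2\alpha}$. Then $H(\xi)\asymp H_*(|\xi|)$ and $|\partial^\gamma H(\xi)|\lesssim H_*(|\xi|)|\xi|^{-|\gamma|}$. Also

$$H_*(t)\le(t'/t)^{2\beta}H_*(t')\quad(0<t\le t'),\qquad H_*(t')\lesssim(t/t')^{2a}H_*(t)\quad(1\le t\le t'). \tag{6.1}$$

Fix an integer $m>2\beta$. Let $\Delta_\rho$ be the $m$-th difference with step $\pi\rho$ in the first coordinate, that is, the multiplier $(1-e^{i\pi\rho\xi_1})^m$. We claim that for small $\rho$,

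$$\|\Delta_\rho Hf\|_1\lesssim H_*(1/\rho)\|f\|_1,\qquad\big(\operatorname{Var}\Delta_\rho W(x)\big)^{1/2}\asymp H_*(1/\rho)\,\delta\rho^{-\tau}. \tag{6.2}$$

For the first claim, split $H$ smoothly into pieces with $|\xi|\asymp t$, where $t\in2^{\mathbb Z}$. The kernel of each piece has $L^1$ norm $O(H_*(t))$. By Bernstein's inequality, $\Delta_\rho$ contributes a factor $O(\min\{1,(\rho t)^m\})$. Now sum, using (6.1).

For the second claim, the variance equals

$$\delta^2V^{-1}\sum_\xi|2\sin(\pi\rho\xi_1/2)|^{2m}\,H(\xi)^2\,|\hat q(\xi)|^{-2}.$$

By (6.1), each summand is $\lesssim H_*(1/\rho)^2\rho^{-2a}\min\{1,(\rho|\xi|)^{-2a}\}$. This gives the upper bound, since $2a>d$. The frequencies with $\rho\xi\in[\frac12,1]^d$ give the lower bound.

Apply $\Delta_\rho$ to (2.5). By (6.2), for $u=u_{\lambda,h}$,

$$\Delta_\rho\log u=H_*(1/\rho)\big(\delta\rho^{-\tau}X_\rho+Y_\rho\big),\qquad\|Y_\rho\|_1\lesssim\|u-\bar u\|_1. \tag{6.3}$$

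Here $X_\rho$ is a centred stationary Gaussian field with variance $\asymp1$. It does not depend on $\lambda$, because $W$ and $H_*$ are both proportional to $1/\lambda$.

Let $A_1=\frac12C_1$ and $A_2=\frac12C_2\cap\{\cos(x_1/r)\ge\frac12\}$. For small $c$, both sets have measure $\asymp\kappa_0^d$. Moreover, the differences $\Delta_\ell$ on $A_1$ and $\Delta_r$ on $A_2$ involve only points of $C_1$ and $C_2$, respectively. Thus

$$\Delta_\ell\log\bar u=0\ \text{ on }A_1,\qquad\Delta_r\log\bar u=2^{m-1}\log\frac{2+\cos(x_1/r)}{2-\cos(x_1/r)}\ge\log\frac53\ \text{ on }A_2.$$

Choose a constant $c_1>0$ so small that $\mathbb P\{|X_\ell(x)|<c_1\}$ and $\mathbb P\{|X_r(x)|>1/c_1\}$ are at most $1/8$. By Fubini's theorem and Markov's inequality, the following event has probability at least $1/2$: we have $|X_\ell|\ge c_1$ on at least half of $A_1$, and $|X_r|\le1/c_1$ on at least half of $A_2$.

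Suppose that on this event some $\lambda$ gives $\|u-\bar u\|_1\le\epsilon^2\kappa_0^d\eta$. Then, for $x$ outside a set of measure $O(\epsilon\kappa_0^d)$, we have $|Y_\ell(x)|,|Y_r(x)|\le\epsilon\eta$, and $|u-\bar u|\le\epsilon\eta$ at all points entering the two differences at $x$. If $\epsilon$ is small, such points $x$ exist in both of the halves just described.

At such a point of $A_1$ we have $|\Delta_\ell\log u|\lesssim\epsilon\eta$. Since $\delta\ell^{-\tau}\asymp\eta$, (6.3) yields

$$H_*(1/\ell)\lesssim\epsilon.$$

At such a point of $A_2$ we have $|\Delta_r\log u|\gtrsim1$. Since $\delta r^{-\tau}\lesssim\eta$, (6.3) and (6.1) yield

$$1\lesssim\eta H_*(1/r)\le\eta\,(r/\ell)^{2\beta}H_*(1/\ell)=H_*(1/\ell).$$

These two bounds are incompatible when $\epsilon$ is a sufficiently small constant. □

**Theorem 6.2** *Let $q$ and $k$ be as in Theorem 5.1. Let $s>0$ be arbitrary, and define $\theta$ by (1.4). There are constants $c,C>0$ such that the following hold for all sufficiently small $\delta$.*

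*(a) There is a density $\bar u_\delta$ supported in the unit cube, with Hölder norm of order $s$ at most $C$, such that for every $V\ge1$ and $h\ge0$,*

$$\mathbb P\Big\{\inf_{\lambda>0}\|u_{\lambda,h}-\bar u_\delta\|_1\ge c\,\delta^\theta\Big\}\ge\frac12.$$

*(b) A single such density, independent of $\delta$, satisfies the same bound with $\delta^\theta(\log(1/\delta))^{-2d}$ in place of $\delta^\theta$.*

*In particular, (1.5) holds for $0<s\le2$.*

**Proof.** Fix a smooth density $u_\circ$ supported in the open unit cube, which equals a positive constant on one subcube and vanishes on another subcube $C_0$.

(a) Let $\eta=\delta^\theta$ and $r=\eta^{1/s}$, so that (5.1) holds. Let $\psi\ge0$ be a fixed smooth function supported in $C_0$ and equal to $1$ on a smaller cube. Put

$$f=\eta\,(2+\cos(x_1/r))\,\psi,\qquad\bar u_\delta=\Big(1-\int f\Big)u_\circ+f.$$

The Hölder norm is bounded because $\eta=r^s$. Apply Proposition 6.1 with a fixed $\kappa_0$.

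(b) For large $j_0$, place disjoint cubes of sides $2j^{-2}$, $j\ge j_0$, in $C_0$. Let $\psi_j\ge0$ be rescaled copies of one smooth cutoff, supported in these cubes and equal to $1$ on the concentric cubes of side $j^{-2}$. Use the construction in (a) with

$$f=\sum_{j\ge j_0}2^{-js}\,(2+\cos(2^jx_1))\,\psi_j.$$

The derivatives of order $i$ of the $j$-th term are $O(2^{j(i-s)})$, and the supports are disjoint. Hence $f$ is Hölder of order $s$. Given $\delta$, choose $j$ with $2^{-js}\asymp\delta^\theta$. Apply Proposition 6.1 with $r=2^{-j}$, $\eta=r^s$ and $\kappa_0=j^{-2}$.

For $s\le2$ and $M$ large, $\bar u_\delta\in\mathcal U_s$. So (a) and Theorem 5.1 give (1.5). □

## 7 Comparison with Linear Filters

By a linear filter we mean an estimator $Av+f$, with a deterministic Hilbert–Schmidt operator $A$ on $L^2(\Omega)$ and a fixed $f\in L^2(\Omega)$. The operator need not be a convolution. Let $\mathcal R_{\rm lin}$ be the infimum over linear filters of the worst-case expected $L^1$ error on $\mathcal U_s$. Let $\mathcal R_{\rm all}$ be the infimum over all estimators. The following arguments are classical, and we include them to track the dependence on $V$.

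**Proposition 7.1** *For $0<s\le2$ and small $\delta$, uniformly in $V\ge1$,*

$$\mathcal R_{\rm lin}\asymp\min\{1,V\delta\}^{s/(s+\tau)},\qquad\mathcal R_{\rm all}\gtrsim\delta^{s/(s+\tau)}.$$

**Proof.** Let $\varphi$ be real, smooth, even and compactly supported, with $\varphi(0)=1$. For $\rho\le1$, the multiplier $\varphi(\rho\xi)/\hat q(\xi)$ has $L^1$ bias $O(\rho^s)$ by (1.3). Its noise has expected $L^1$ norm $O(V\delta\rho^{-\tau})$ by (2.1). Take $\rho=(V\delta)^{1/(s+\tau)}$ if $V\delta\le1$, and use the zero estimator otherwise. This proves the upper bound.

Conversely, let a linear filter have worst-case risk $\mathcal R$. The class and the noise are translation invariant, and the loss is convex. Averaging the filter over translations therefore does not increase $\mathcal R$. So we may assume that $A$ is a multiplier $m$. The risk is at least the $L^1$ norm of the bias, by Jensen's inequality. It is also at least the expected norm of the noise, by symmetry. Thus

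$$\mathcal R\gtrsim V\delta\Big(V^{-1}\sum_\xi|m(\xi)|^2\Big)^{1/2}. \tag{7.1}$$

Fix a smooth nonzero $\psi\ge0$ supported in the plateau of $u_\circ$. For $\omega\in\Lambda$ with $1\le\rho|\omega|\le2$, put $f_\omega=\rho^s\psi\,(\cos(\omega\cdot x)-c_\omega)$, where $c_\omega$ makes the integral zero. For $\rho$ below a fixed $\rho_*$, we have $u_\circ\pm f_\omega\in\mathcal U_s$ and $|\hat f_\omega(\omega)|\gtrsim\rho^s$. Comparing the two biases gives

$$\mathcal R\ge\|(m\hat q-1)f_\omega\|_1\gtrsim\rho^s\,|m(\omega)\hat q(\omega)-1|.$$

Hence either $\mathcal R\gtrsim\rho^s$, or $|m\hat q|\ge\frac12$ at all these $\omega$. In the latter case (7.1) gives $\mathcal R\gtrsim V\delta\rho^{-\tau}$. Take $\rho=\rho_*\min\{1,V\delta\}^{1/(s+\tau)}$.

For arbitrary estimators, let $\rho=\delta^{1/(s+\tau)}$. Let $\psi_0\ne0$ be smooth and compactly supported, with vanishing moments up to order $\lceil a\rceil$. Consider the images

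$$u_\circ+c\rho^s\sum_i\pm\,\psi_0((x-x_i)/\rho),$$

with $\asymp\rho^{-d}$ disjoint bumps in the plateau. They lie in $\mathcal U_s$ for small $c$. Changing one sign changes the image by $\asymp\rho^{s+d}$ in $L^1$, and the blurred image by $O(\rho^{s+\tau})=O(\delta)$ in $L^2$. Assouad's lemma [18, Ch. 2] gives $\mathcal R_{\rm all}\gtrsim\rho^s$. □

**Corollary 7.2** *Under the assumptions of Theorem 5.1, let $V=\delta^{-\kappa}$ with $\kappa\ge0$ fixed, and put*

$$\kappa_*=\frac{\tau\theta}{2\beta}=\frac{s\tau}{2\beta(s+\tau)+s\tau}\in(0,1).$$

*(a) As $\delta\to0$,*

$$\mathcal R_{\rm ME}/\mathcal R_{\rm lin}\asymp\delta^{(\min\{\kappa,1\}-\kappa_*)\,s/(s+\tau)}.$$

*Thus maximum entropy is worse than the best linear filter by a power of $\delta$ if $\kappa<\kappa_*$. It is of the same order if $\kappa=\kappa_*$, and better by a power of $\delta$ if $\kappa>\kappa_*$.*

*(b) The exponent $\theta$ increases strictly with the order $\alpha$ of the smoothing kernel. For every $\epsilon>0$, a kernel of sufficiently high order gives $\mathcal R_{\rm ME}\lesssim\delta^{-\epsilon}\mathcal R_{\rm all}$. On a fixed field, no elliptic kernel gives $\mathcal R_{\rm ME}\lesssim\mathcal R_{\rm all}$.*

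**Proof.** We have $1/\theta=1+\tau/s+\tau/(2\beta)$. Hence $\theta=(1-\kappa_*)\,s/(s+\tau)$, and $\kappa_*$ decreases strictly to $0$ as $\alpha\to\infty$. Combine this with (1.5) and Proposition 7.1. □

## 8 Practical Aspects

Consider planar images of bounded variation and a blur proportional to $e^{-|x|}$. Then $d=2$, $s=1$, $a=3$ and $\tau=4$, and the results read as follows.

| Method | Worst-case $L^1$ error | Overtakes all linear filters when |
|---|---|---|
| Best linear filter | $\min\{1,V\delta\}^{1/5}$ | |
| Maximum entropy, no smoothing | $\delta^{3/17}$ | $V\gg\delta^{-2/17}$ |
| Maximum entropy, $k\propto e^{-\lvert x\rvert}$ | $\delta^{3/16}$ | $V\gg\delta^{-1/16}$ |

The proofs explain why smoothing helps. At brightness $b$, the method acts like a linear filter of width $\ell_b$, which is proportional to $b^{-1/(2\beta)}$. One value of $\lambda$ must serve bright and faint regions at once, and increasing $\beta$ brings their widths closer together. The bandwidth $h$ in Theorem 5.1 is the size of the faintest detail that has to be restored. This role of smoothing differs from the one in [2, 17], where residuals are smoothed in order to select a regularization parameter. Here the gain persists when $\lambda$ is chosen ideally.

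On wide fields, the advantage over linear filters comes from suppressing noise in the empty area, in agreement with the discrete analysis of [7]. We do not claim that maximum entropy is the only nonlinear method with this advantage.

The parameters in Theorem 5.1 depend on $s$, and we have not treated their selection from the data. For $s>2$ we have proved only the lower bound. Condition (1.2) excludes Gaussian blurs and the box masks used in the experiments of [15]. Sampling and boundary effects lie outside the model (1.1).
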